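# A SHORT CONVERGENCE PROOF FOR TSENG'S INFEASIBLE INTERIOR PATH-FOLLOWING METHOD

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Tseng showed that an infeasible interior path-following method for complementarity problems, with an active-set step and suitably chosen parameters, converges superlinearly near a nondegenerate solution that need not be strictly complementary. We give a short proof of this result under the original hypotheses and with the original constants. The nondegeneracy assumptions are used only to establish two properties of one fixed matrix. The analysis of the iterates then consists of evaluating one linearization formula at three points. Under the same nondegeneracy assumptions, the proof locates the threshold for acceptance of the active-set step when the centering parameter is not reduced too quickly, and it shows that this parameter can converge with any order between one and three when the function is affine.

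## 1 Introduction

Let $F:\Re^n_+\to\Re^n$ be continuous, and continuously differentiable on $\Re^n_{++}$. The complementarity problem (CP) asks for a pair $z=(x,y)$ with

$$x\ge0,\qquad y\ge0,\qquad x^Ty=0,\qquad y=F(x). \tag{1}$$

Its solution set $S$ consists of the nonnegative zeros of

$$H(z):=(Xy,\;F(x)-y), \tag{2}$$

where $X:=\operatorname{diag}(x)$. Interior path-following methods, which for CP go back to Kojima, Mizuno and Noma [6], take Newton steps for $H(z)=(\mu e,0)$ while driving $\mu$ to zero. Here $e$ is the vector of ones. The superlinear convergence results in [5, 12, 16] assume a strictly complementary solution. For monotone and sufficient linear problems, this assumption was removed in [8, 11].

For nonlinear $F$, Tseng [14], building on his non-interior method [13], proposed a method whose iterates lie in

$$\mathcal N_\beta:=\{(z,\mu):\ z>0,\ \mu>0,\ \ \beta_1\mu e\le Xy\le\beta_2\mu e,\ \ \|F(x)-y\|\le\beta_3\sqrt\mu\,\}, \tag{3}$$

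where $0<\beta_1<1<\beta_2$ and $\beta_3>0$. His main result [14, Proposition 2] gives local superlinear convergence without strict complementarity. It assumes nonsingular Newton systems, two nondegeneracy conditions at the solution, and two inequalities on the parameters. Later work obtained superlinear convergence from error bounds at nonisolated solutions [15] and developed other active-set Newton methods [2], but we know of no other proof of this result.

In this paper we give a simpler proof (see Proposition 2). As in [14], we must show that the degenerate indices are identified, that a reduced Newton step is accurate, and that the resulting point lies in $\mathcal N_\beta$. In [14, Lemmas 4–6], each task has its own expansion and limiting argument. The first uses a sequence of counterexamples, a partition of the indices that varies along the sequence, and a passage to subsequences. The second introduces a reduced mapping and compares its Jacobian at a boundary point with the matrix that the method actually uses. The third is a separate Lipschitz estimate.

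Two observations replace these constructions. First, nondegeneracy gives a homogeneous inequality for the full, possibly singular, Jacobian $H'(z^*)$ on a fixed cone (see Lemma 2). The error $z-z^*$ of every iterate lies in this cone, so the error bound follows by substitution. Second, the error of the reduced step is governed by $H(\zeta)-H'(z)(\zeta-z^*)$, where $\zeta$ is $z$ with its degenerate components set to zero. This expression is small whenever $\zeta$ and $z$ are both near $z^*$ (see Lemma 1), so no reduced mapping is needed. The same formula, with $\zeta=z$, serves for the other two tasks.

Several ingredients are borrowed. The method and the three-part plan are Tseng's. Deriving an error bound from a homogeneous linearized problem is standard in the theory of semistable solutions [1, 4], and square roots of the complementarity gap occur in the error bounds of Mangasarian and Shiau [7]. Identification of indices by an error bound is treated in general in [3]. Lemma 1 is a form of strong differentiability [10]. In Section 3, where we also reprove the global result [14, Proposition 1], we use a convex set in the range of $H$, in the spirit of [5, 9]. No result of these papers is needed in the proofs. We do not revisit the sufficient conditions on $F$ that [14] gives for the hypotheses of the global result.

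Throughout, $N:=\{1,\dots,n\}$, and $\|\cdot\|$ is the Euclidean norm or the matrix norm it induces. The diagonal matrices $Y,U$ are formed from $y,u$ as $X$ is from $x$. For $K\subset N$ we put $z_K:=(x_K,y_K)$, and $(z_K,0)\in\Re^{2n}$ is its extension by zeros. For a $2n\times2n$ matrix $B$, the submatrix $B_{KK}$ keeps the rows and columns that $z_K$ keeps. For $z>0$ and $w=(u,v)$ with $z+w\ge0$, we have $H'(z)w=(Yu+Xv,\,F'(x)u-v)$, and the Taylor remainder of $H$ is

$$R(z,w):=H(z+w)-H(z)-H'(z)w=(Uv,\;r(x,u)), \tag{4}$$

where $r(x,u):=F(x+u)-F(x)-F'(x)u$.

## 2 Algorithm Description

In this section we recall the method of [14]. The parameter $\beta$ is fixed as in (3).

**Algorithm 1** *Take $(z^0,\mu^0)\in\mathcal N_\beta$ and $\psi,\sigma\in(0,1)$ with $(1-\sigma)\beta_2>1$. At iteration $t=0,1,\dots$, write $(z,\mu)=(z^t,\mu^t)$ and solve*

$$H'(z)w=(\mu e,0)-H(z). \tag{5}$$

*Let $\theta=\theta^t$ be the largest of $1,\psi,\psi^2,\dots$ for which $(z+\theta w,(1-\sigma\theta)\mu)\in\mathcal N_\beta$. Select a trial pair $(\hat z,\hat\mu)$ with $\hat z>0$ and $0<\hat\mu\le(1-\sigma\theta)\mu$, and an integer $\nu\ge0$. Set*

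$$(z^{t+1},\mu^{t+1}):=(1-\alpha)\big(z+\theta w,(1-\sigma\theta)\mu\big)+\alpha(\hat z,\hat\mu), \tag{6}$$

*with the largest $\alpha\in\{1,\psi,\dots,\psi^\nu,0\}$ that puts this pair in $\mathcal N_\beta$.*

The *active-set trial pair* depends on a function $\pi:\Re_{++}\to\Re_{++}$ with $\pi(\mu)=o(\mu)$ as $\mu\to0$. Form the index sets

$$K:=\{i:\max\{x_i,y_i\}>\mu^{1/4}\},\quad I:=\{i\in K:x_i>y_i\},\quad J:=K\setminus I,\quad L:=N\setminus K, \tag{7}$$

and solve the reduced system

$$H'(z)_{KK}(\bar z_K-z_K)=-H(z_K,0)_K. \tag{8}$$

Then put

$$\hat\mu:=\min\{(1-\sigma\theta)\mu,\pi(\mu)\},\qquad
(\hat x_i,\hat y_i):=\begin{cases}(\bar x_i,\ \hat\mu/\bar x_i)&i\in I,\\ (\hat\mu/\bar y_i,\ \bar y_i)&i\in J,\\ (\sqrt{\beta_1\hat\mu},\ \sqrt{\beta_1\hat\mu})&i\in L.\end{cases} \tag{9}$$

We call this pair *available* if $H'(z)_{KK}$ is nonsingular and $(\bar x_I,\bar y_J)>0$. [Conditions on empty index sets are regarded as satisfied.] An available pair has $\hat z>0$ and $\hat x_i\hat y_i\in\{\hat\mu,\beta_1\hat\mu\}$ for all $i$. It therefore lies in $\mathcal N_\beta$ exactly when $\|F(\hat x)-\hat y\|\le\beta_3\sqrt{\hat\mu}$. In that case $\alpha=1$, and the pair is the next iterate.

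## 3 Global (Linear) Convergence Analysis

The following is [14, Proposition 1], which allows arbitrary trial pairs. Section 4 uses only its first assertion, that the iterates exist.

**Proposition 1** *Suppose $H'(z)$ is nonsingular whenever $(z,\mu)\in\mathcal N_\beta$ and $\mu\le\mu^0$. Then Algorithm 1 is well defined, its iterates lie in $\mathcal N_\beta$, and $\mu^{t+1}\le(1-\sigma\theta^t)\mu^t$ for all $t$.*

*(a) If $\{z^t\}$ has a cluster point, then $\mu^t\to0$ and the cluster point is in $S$.*

*(b) Suppose there are $\tau,\lambda>0$ such that $\|r(x,u)\|\le\lambda\|u\|^2$ whenever $x>0$ and $x+u\ge0$, and such that, for all $(z,\mu)\in\mathcal N_\beta$,*

$$H'(z)(u,v)=(p,q)\ \Longrightarrow\ \max\{\|u\|,\sqrt\mu\,\|X^{-1}u\|\}\le\tau\big(\|p\|/\sqrt\mu+\|q\|\big). \tag{10}$$

*Then $\mu^{t+1}\le c\mu^t$ for all $t$, with $c\in(0,1)$ determined by $\beta_1,\beta_2,\psi,\sigma,\lambda\sqrt{\mu^0}/\beta_3$ and $\hat\tau:=\tau(\sqrt n\max\{1-\beta_1,\beta_2-1\}+\beta_3)$.*

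**Proof.** For $z>0$, membership of $(z,\mu)$ in $\mathcal N_\beta$ means that $(H(z),\mu)$ lies in the convex set

$$Q:=\{(p,q,\mu):\ \mu>0,\ \beta_1\mu e\le p\le\beta_2\mu e,\ \|q\|\le\beta_3\sqrt\mu\,\}.$$

Take $(z,\mu)\in\mathcal N_\beta$ with $\mu\le\mu^0$, and let $w=(u,v)$ solve (5). If $\theta\in(0,1]$ and $z+\theta w>0$, then

$$\big(H(z+\theta w),(1-\sigma\theta)\mu\big)=(1-\theta)\big(H(z),\mu\big)+\theta\big((\mu e,0)+R(z,\theta w)/\theta,\ (1-\sigma)\mu\big).$$

Put $\eta:=\min\{1-(1-\sigma)\beta_1,\ (1-\sigma)\beta_2-1\}\in(0,1)$. By (4), both points in this convex combination lie in $Q$, so that $\theta$ passes the line search test, provided

$$z+\theta w>0,\qquad \theta\max_i|u_iv_i|\le\eta\mu,\qquad \|r(x,\theta u)\|/\theta\le\beta_3\sqrt{(1-\sigma)\mu}. \tag{11}$$

These inequalities hold on some interval $(0,\bar\theta]\subset(0,1]$, and the line search then stops at a step of at least $\psi\bar\theta$. Since $\alpha=0$ is admissible in (6), the first assertion follows by induction.

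(a) Let $z^t\to z^\infty$ along a subsequence, and let $\mu^\infty:=\lim\mu^t$. Suppose $\mu^\infty>0$. Then $(z^\infty,\mu^\infty)\in\mathcal N_\beta$, so $z^\infty>0$ and the solutions of (5) converge along the subsequence. As $F'$ is continuous near $x^\infty$, one $\bar\theta$ serves for the whole subsequence. Thus $\mu^t$ is reduced by a fixed factor infinitely often, a contradiction. Hence $\mu^\infty=0$, and (3) gives $H(z^\infty)=0$.

(b) By (3), (5) and (10), $\|u\|\le\hat\tau\sqrt\mu$ and $|u_i|/x_i\le\hat\tau$. Also, (5) gives $u_i/x_i+v_i/y_i=\mu/(x_iy_i)-1$, so $|v_i|/y_i\le k:=\hat\tau+1/\beta_1$. Hence $|u_iv_i|\le k^2\beta_2\mu$ and $\|r(x,\theta u)\|\le\lambda\theta^2k^2\mu$ for $\theta<1/k$. At every iteration we may therefore take

$$\bar\theta:=k^{-2}\min\big\{\eta/\beta_2,\ \beta_3\sqrt{1-\sigma}/(\lambda\sqrt{\mu^0})\big\}<1/k,$$

which gives $c=1-\sigma\psi\bar\theta$. ∎

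## 4 Local Superlinear Convergence Analysis

Fix $z^*=(x^*,y^*)\in S$ and put

$$I^*:=\{i:x_i^*>0\},\quad J^*:=\{i:y_i^*>0\},\quad K^*:=I^*\cup J^*,\quad L^*:=N\setminus K^*.$$

We allow $L^*\neq\emptyset$. As in [14], $F'$ is taken to be continuous at $x^*$. All we need is that $F'(x)$ has a limit $M=F'(x^*)$ as $x\to x^*$ with $x>0$. Then, as $z\to z^*$ with $z>0$, the Jacobian $H'(z)$ tends to the matrix $A$ given by

$$A(u,v)=(Y^*u+X^*v,\ Mu-v). \tag{12}$$

Following [13, 14], we call $z^*$ *nondegenerate* if $M_{I^*I^*}$ is nonsingular and, for every $P$ with $I^*\subset P\subset I^*\cup L^*$,

$$M_{PP}u_P=0,\quad M_{(L^*\setminus P)P}\,u_P\ge0,\quad u_{P\setminus I^*}\ge0\quad\Longrightarrow\quad u_P=0. \tag{13}$$

We say that $F$ has a *quadratic remainder* at $x^*$ if, for some $\lambda$, we have $\|r(x,u)\|\le\lambda\|u\|^2$ whenever $x>0$ and $x+u\ge0$ are both sufficiently close to $x^*$.

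The first lemma contains all the calculus that we need. It allows $H$ and $H'$ to be evaluated at different points.

**Lemma 1** *For $s>0$, let $B_s:=\{z\ge0:\|z-z^*\|\le s\}$ and*

$$\omega(s):=\sup\big\{\|H(\zeta)-H'(z)(\zeta-z^*)\|:\ \zeta,z\in B_s,\ z>0\big\}. \tag{14}$$

*Then $\omega(s)=o(s)$ as $s\to0$. If $F$ has a quadratic remainder at $x^*$, then $\omega(s)=O(s^2)$.*

**Proof.** Since $H(z^*)=0$, the vector in (14) equals $R(z,\zeta-z)-R(z,z^*-z)$. The segment from $z$ to any point of $B_s$ has length at most $2s$, lies in $B_s$, and is positive except possibly at its far end. On its positive part, $H'-H'(z)$ tends to zero uniformly as $s\to0$. By the mean value inequality, both remainders are $o(s)$. If $F$ has a quadratic remainder, both are $O(s^2)$ by (4). ∎

In particular, taking $\zeta=z$ and using $H'(z)\to A$, we have

$$H(z)=A(z-z^*)+o(\|z-z^*\|)\qquad\text{as } z\to z^*,\ z>0. \tag{15}$$

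The second lemma concerns the matrix $A$ alone. Nondegeneracy enters the analysis only through it.

**Lemma 2** *If $z^*$ is nondegenerate, then $A_{K^*K^*}$ is nonsingular, and there is $\gamma>0$ such that*

$$\gamma\|w\|\le\|Aw\|+\sqrt{u_{L^*}^Tv_{L^*}}\qquad\text{for all } w=(u,v)\text{ with } w_{L^*}\ge0. \tag{16}$$

**Proof.** By (12), the equation $(Aw)_{K^*}=0$ says that $v_{I^*}=0$, $u_{J^*}=0$ and $v_{K^*}=(Mu)_{K^*}$. If also $w_{L^*}=0$, then $M_{I^*I^*}u_{I^*}=0$, so $u=0$ and then $v=0$. Thus $A_{K^*K^*}$ is nonsingular.

Suppose next that $w_{L^*}\ge0$ and that the right side of (16) vanishes. Then $v_{I^*}=0$, $u_{J^*}=0$, $v=Mu$, and $u_iv_i=0$ for $i\in L^*$. Let $P:=I^*\cup\{i\in L^*:u_i>0\}$. The vector $u$ vanishes off $P$, while $Mu$ vanishes on $P$ and is nonnegative on $L^*\setminus P$. So (13) gives $u=0$, and hence $w=0$. The right side of (16) is therefore positive at every unit vector of the closed cone $\{w:w_{L^*}\ge0\}$. It is continuous and positively homogeneous of degree one, so its minimum over these unit vectors serves as $\gamma$. ∎

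We can now prove the main result. The phrase "near $(z^*,0)$" will mean "for all $(z,\mu)\in\mathcal N_\beta$ with $\|z-z^*\|+\mu$ sufficiently small".

**Proposition 2** *Let $z^*\in S$ be nondegenerate, and put $\kappa:=0.9/(\|M\|+1)$.*

*(a) Near $(z^*,0)$, the sets (7) equal $K^*,I^*,J^*,L^*$, the active-set pair is available, and*

$$\|(\bar x_I-x_I^*,\ \bar y_J-y_J^*)\|\le\chi(\mu) \tag{17}$$

*for some $\chi:\Re_{++}\to\Re_{++}$ with $\chi(\mu)=o(\sqrt\mu)$. If $F$ has a quadratic remainder at $x^*$, one can take $\chi(\mu)=O(\mu)$.*

*(b) Let $\chi$ be any function for which (17) holds near $(z^*,0)$. Suppose that $\pi(\mu)=o(\mu)$ and*

$$\sqrt{2n\beta_1}\le\kappa\beta_3/2,\qquad \chi(\mu)\le\kappa\beta_3\sqrt{\pi(\mu)}/4\quad\text{for all small }\mu. \tag{18}$$

*Suppose also that $H'(z)$ is nonsingular whenever $(z,\mu)\in\mathcal N_\beta$ and $\mu\le\mu^0$, and let Algorithm 1 use the active-set pair whenever it is available. Then there is $\delta>0$ with the following property: if $\|z^{\bar t}-z^*\|+\mu^{\bar t}\le\delta$ for some $\bar t$, then $\mu^{t+1}=\pi(\mu^t)$ for all $t\ge\bar t$, and $(z^t,\mu^t)\to(z^*,0)$.*

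**Proof.** The symbols $O$ and $o$ refer to $(z,\mu)\to(z^*,0)$ within $\mathcal N_\beta$. We apply Lemma 1 at the current point, at its truncation, and at the trial point.

(a) *The current point.* Let $d:=\|z-z^*\|$. Since $(z-z^*)_{L^*}=z_{L^*}\ge0$, we may put $w=z-z^*$ in (16). With (15) and (3), this gives

$$\gamma d\le\|H(z)\|+\sqrt{x^Ty}+o(d)=O(\sqrt\mu)+o(d).$$

Hence $d\le a\sqrt\mu$ near $(z^*,0)$, for some constant $a$. For $i\in L^*$ it follows that $\max\{x_i,y_i\}\le a\sqrt\mu<\mu^{1/4}$. For $i\in K^*$, one of $x_i,y_i$ has a positive limit and the other tends to zero. So the sets (7) are the starred ones.

*The truncated point.* Let $\zeta:=(z_K,0)$. The vector $\zeta-z^*$ agrees with $z-z^*$ on $K$ and vanishes on $L$. Thus $\zeta\in B_d$ and $H'(z)_{KK}(z_K-z_K^*)=[H'(z)(\zeta-z^*)]_K$. Adding this identity to (8) puts (8) in the equivalent form

$$H'(z)_{KK}(\bar z_K-z_K^*)=\big[H'(z)(\zeta-z^*)-H(\zeta)\big]_K. \tag{19}$$

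The matrix on the left tends to $A_{K^*K^*}$. By Lemma 2, near $(z^*,0)$ it has an inverse of norm at most some constant $b$. By (14),

$$\|\bar z_K-z_K^*\|\le b\,\omega(a\sqrt\mu).$$

In particular $(\bar x_I,\bar y_J)\to(x_I^*,y_J^*)>0$, so the pair is available. Take $\chi(\mu):=b\,\omega(a\sqrt\mu)+\mu$ for small $\mu$. Lemma 1 gives both estimates for $\chi$.

(b) *The trial point.* The iterates exist by Proposition 1. For small $\mu$ we have $\pi(\mu)\le(1-\sigma)\mu$, so $\hat\mu=\pi(\mu)$ whatever the value of $\theta$. Let $\ell\in\{0,1\}^n$ be the indicator vector of $L^*$, and let $g\in\Re^{2n}$ be the vector in (17) extended by zeros. The denominators in (9) have positive limits, so

$$\hat z-z^*=\sqrt{\beta_1\hat\mu}\,(\ell,\ell)+g+O(\hat\mu),\qquad\|g\|\le\chi(\mu). \tag{20}$$

By (18), near $(z^*,0)$,

$$\|\hat z-z^*\|\le\big(\tfrac12+\tfrac14+o(1)\big)\kappa\beta_3\sqrt{\hat\mu}\le\kappa\beta_3\sqrt{\hat\mu}.$$

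The last $n$ rows of (15), evaluated at $\hat z$, now give

$$\|F(\hat x)-\hat y\|\le\big(\|M\|+1+o(1)\big)\|\hat z-z^*\|\le(0.9+o(1))\beta_3\sqrt{\hat\mu}.$$

So near $(z^*,0)$ the pair $(\hat z,\hat\mu)$ lies in $\mathcal N_\beta$ and is the next iterate.

Since $\|\hat z-z^*\|=O(\sqrt{\hat\mu})$ and $\hat\mu=o(\mu)$, there is $\epsilon\in(0,1]$ such that every iterate with $\max\{\|z-z^*\|,\sqrt\mu\}\le\epsilon$ is followed by $(\hat z,\hat\mu)$, where

$$\|\hat z-z^*\|\le\sqrt\mu,\qquad\hat\mu=\pi(\mu)\le(1-\sigma)\mu.$$

The new iterate again satisfies $\max\{\|\hat z-z^*\|,\sqrt{\hat\mu}\}\le\epsilon$. The displayed relations therefore hold at all later iterations, and they force $\mu^t\to0$ and $z^t\to z^*$. Take $\delta:=\epsilon^2$. ∎

Part (b) contains [14, Proposition 2], which is stated for the function $\chi$ of [14, Lemma 5]. [That function satisfies $\|\hat z_K-z_K^*\|\le\chi(\mu)+O(\hat\mu)$ for every $\hat\mu>0$. Letting $\hat\mu\to0$ shows that it is one of the functions allowed in (b).] If $F$ has a quadratic remainder, part (a) permits $\pi(\mu)=\mu^\rho$ for any $\rho\in(1,2)$, and more generally any $\pi(\mu)=o(\mu)$ with $\pi(\mu)/\mu^2\to\infty$. This is the almost quadratic rate of [14].

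## 5 Two Consequences

The expansion (20) shows what the first inequality in (18) is needed for. It can be replaced by a condition that is sharp except for the case of equality.

**Corollary 1** *In Proposition 2(b), replace (18) by the assumption $\chi(\mu)=o(\sqrt{\pi(\mu)})$, and let $\ell$ be the indicator vector of $L^*$. If $\sqrt{\beta_1}\,\|M\ell-\ell\|<\beta_3$, the conclusion still holds. If $\sqrt{\beta_1}\,\|M\ell-\ell\|>\beta_3$, then near $(z^*,0)$ the active-set pair lies outside $\mathcal N_\beta$.*

**Proof.** The derivation of (20) did not use (18), and it now gives $\hat z-z^*=\sqrt{\beta_1\hat\mu}\,(\ell,\ell)+o(\sqrt{\hat\mu})$. By (15),

$$(F(\hat x)-\hat y)/\sqrt{\hat\mu}\to\sqrt{\beta_1}\,(M\ell-\ell).$$

This decides membership in $\mathcal N_\beta$ in both cases. In the first case, the last paragraph of the preceding proof applies unchanged. ∎

For linear complementarity problems, the right side of (19) can be computed exactly, and this improves the rate.

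**Corollary 2** *If $F$ is affine and $z^*$ is nondegenerate, then (17) holds with $\chi(\mu)=O(\mu^{3/2})$. Hence, under their remaining hypotheses, Proposition 2(b) and Corollary 1 apply with $\pi(\mu)=\mu^\rho$ for every $\rho\in(1,3)$.*

**Proof.** On the right side of (19), the rows coming from $F(x)-y$ vanish. Since $x_i^*y_i^*=0$, the other rows are

$$y_i(x_i-x_i^*)+x_i(y_i-y_i^*)-x_iy_i=(x_i-x_i^*)(y_i-y_i^*),\qquad i\in K^*.$$

For $i\in I^*$, the first factor is $O(\sqrt\mu)$ and the second is $y_i\le\beta_2\mu/x_i=O(\mu)$. For $i\in J^*$ the roles are reversed. The matrix in (19) has a bounded inverse, so $\|\bar z_K-z_K^*\|=O(\mu^{3/2})$. Finally, $\mu^{3/2}=o(\mu^{\rho/2})$ when $\rho<3$. ∎

## References

[1] Bonnans, J. F., Local analysis of Newton-type methods for variational inequalities and nonlinear programming, *Appl. Math. Optim.*, 29 (1994), 161–186.

[2] Daryina, A. N., Izmailov, A. F., and Solodov, M. V., A class of active-set Newton methods for mixed complementarity problems, *SIAM J. Optim.*, 15 (2004/05), 409–429.

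[3] Facchinei, F., Fischer, A., and Kanzow, C., On the accurate identification of active constraints, *SIAM J. Optim.*, 9 (1998), 14–32.

[4] Facchinei, F. and Pang, J.-S., *Finite-Dimensional Variational Inequalities and Complementarity Problems*, Springer, New York, 2003.

[5] Kojima, M., Megiddo, N., and Noma, T., Homotopy continuation methods for nonlinear complementarity problems, *Math. Oper. Res.*, 16 (1991), 754–774.

[6] Kojima, M., Mizuno, S., and Noma, T., A new continuation method for complementarity problems with uniform P-functions, *Math. Programming*, 43 (1989), 107–113.

[7] Mangasarian, O. L. and Shiau, T.-H., Error bounds for monotone linear complementarity problems, *Math. Programming*, 36 (1986), 81–89.

[8] Mizuno, S., A superlinearly convergent infeasible-interior-point algorithm for geometrical LCPs without a strictly complementary condition, *Math. Oper. Res.*, 21 (1996), 382–400.

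[9] Monteiro, R. D. C. and Pang, J.-S., A potential reduction Newton method for constrained equations, *SIAM J. Optim.*, 9 (1999), 729–754.

[10] Ortega, J. M. and Rheinboldt, W. C., *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, New York, 1970.

[11] Stoer, J., Wechs, M., and Mizuno, S., High order infeasible-interior-point methods for solving sufficient linear complementarity problems, *Math. Oper. Res.*, 23 (1998), 832–862.

[12] Tseng, P., An infeasible path-following method for monotone complementarity problems, *SIAM J. Optim.*, 7 (1997), 386–402.

[13] Tseng, P., Analysis of a non-interior continuation method based on Chen-Mangasarian smoothing functions for complementarity problems, Report, Department of Mathematics, University of Washington, Seattle (July 1997).

[14] Tseng, P., Analysis of an infeasible interior path-following method for complementarity problems, Report, Department of Mathematics, University of Washington, Seattle (August 1997; revised September 1997).

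[15] Tseng, P., Error bounds and superlinear convergence analysis of some Newton-type methods in optimization, in *Nonlinear Optimization and Related Topics*, edited by G. Di Pillo and F. Giannessi, Kluwer, Dordrecht, 2000, 445–462.

[16] Wright, S. J. and Ralph, D., A superlinear infeasible-interior-point algorithm for monotone complementarity problems, *Math. Oper. Res.*, 21 (1996), 815–838.
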